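# Lower Bounds for Error-free M-convex Function Minimization by Continuous Relaxation —Proximity versus Evaluations—

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous relaxation approach to M-convex function minimization computes a real minimizer, which a proximity theorem places near an integer minimizer, and then closes the gap greedily. We study the cost of closing this gap for algorithms that never err (deterministic or Las Vegas). For finite-valued M-convex functions on the $k$-subsets of an $n$-set and $0\le d<\min(k,n-k)$, exactly $(k-d)(n-k-d)+1$ evaluations are necessary and sufficient to find a $k$-subset within $L_1$ distance $2d$ of a minimizer. The same number of oracle calls is necessary for a class of functions that come with a smooth, nearly spherical M-convex relaxation, its exact minimizer, and an oracle for all its derivatives. If no relaxation and no bound on the values are supplied, evaluating any convex extension at one interior point takes more than $(k-1)(n-k-1)$ evaluations. We also show that error-free computation of a gross substitutes demand takes $\Theta(n^2)$ value queries. The lower bounds use curves in the Grassmannian and Schubert calculus.

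## 1 Introduction

M-convex functions are a basic class of discrete convex functions [13]. Moriguchi, Shioura and Tsuchimura [11] proposed to minimize them through a continuous relaxation. They obtained faster algorithms for several special cases and remarked, without proving a lower bound, that no gain should be expected in general. We prove lower bounds that delimit the approach. The main one is exact.

**M-convex function minimization** Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $\chi_i$ and $\chi_B$ for the characteristic vectors of $i\in N$ and $B\subseteq N$. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if, whenever $g(x),g(y)$ are finite and $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and
$$g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j).$$

Fix $1\le k\le n-1$. Let $\mathcal V$ be the set of functions $\omega:\binom Nk\to\mathbf R$ with the corresponding property:

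**(EXC)** For all $A,B\in\binom Nk$ and $i\in A\setminus B$ there is $j\in B\setminus A$ with
$$\omega(A)+\omega(B)\ge\omega(A-i+j)+\omega(B+i-j).$$

Up to sign, these are the valuated matroids [2] in which every $k$-set is a base. Their values are finite, so nothing about the feasible region is hidden.

**Example 1.1** (Realizable functions)**.** Let $K$ be a field of characteristic zero with a valuation $\nu:K\setminus\{0\}\to\mathbf R$. Let $M$ be a $k\times n$ matrix over $K$ whose maximal minors $\det M_B$ are all nonzero. Then $\omega(B)=\nu(\det M_B)$ belongs to $\mathcal V$ (Lemma 2.1), and we call $\omega$ *realizable*. A Vandermonde matrix with the trivial valuation realizes the zero function. Entries $\xi_{ij}t^{c_{ij}}$ with generic $\xi_{ij}$ realize the minimum cost of assigning the elements of $B$ to $k$ positions. □

**Continuous relaxation** A *relaxation* of $g$ is a closed proper M-convex function $f$ in real variables [14] that agrees with $g$ on $\mathbf Z^n$ and whose effective domain is the closed convex hull of that of $g$. Every minimizer $x_*$ of $f$ is within $L_\infty$ distance $n-1$ of a minimizer of $g$ [11, Theorem 1.3].

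The algorithm of [11] computes $x_*$, rounds it to $y^\circ$, and runs a greedy method from $y^\circ$. The last step uses $O(n^2+nD)$ evaluations, where $D$ is the $L_1$ distance from $y^\circ$ to the nearest minimizer [11, Theorem 3.10]. We ask whether this step can be made subquadratic, perhaps by making better use of $f$ or by settling for a point near a minimizer.

**Our results** We count oracle calls and allow unlimited computation. An algorithm is *error-free* if its output is correct on every run. It may be adaptive and randomized.

For $1\le a\le k$ and $1\le b\le n-k$, consider the following problem for $\omega\in\mathcal V$.

$(\mathsf P_{a,b})$ Find $Z\subseteq N$ with $|Z|=n-k+a-b$ such that $|Z\cap B_*|\ge a$ for some minimizer $B_*$ of $\omega$.

Thus $Z$ contains at least $a$ members of $B_*$, and its complement contains at least $b$ non-members. For $b=n-k$ the task is to name $a$ members of a minimizer. For $a=k$ it is to discard $b$ elements safely.

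**Theorem 1.2** (Exact number of evaluations)**.**
(i) *A deterministic algorithm solves $(\mathsf P_{a,b})$ on $\mathcal V$ with $ab+1$ evaluations.*
(ii) *Every error-free algorithm for $(\mathsf P_{a,b})$ on $\mathcal V$ makes at least $ab+1$ evaluations, in every run and on every realizable input.*

Taking $a=k-d$ and $b=n-k-d$ gives the price of proximity.

**Corollary 1.3.** *Let $0\le d<\min(k,n-k)$. For error-free algorithms on $\mathcal V$, exactly $(k-d)(n-k-d)+1$ evaluations are necessary and sufficient to find a $k$-set $Z$ with $\|\chi_Z-\chi_{B_*}\|_1\le2d$ for some minimizer $B_*$.*

Next we show that a very well behaved relaxation may fail to save a single call. Put $H=\{x\in\mathbf R^n\mid \sum_i x(i)=k\}$. A *local oracle* for $f$, called at $x\in H$, returns the whole restriction of $f$ to the Euclidean ball of radius $1/4$ about $x$. This includes the value and all derivatives at $x$.

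**Theorem 1.4** (Lower bound in the presence of a relaxation)**.** *For every $\varepsilon>0$ there are a point $x_*\in H$ and a class $\mathcal C$ of pairs $(g,f)$ with the following properties.*
(i) *Each $g$ is M-convex with effective domain $H\cap\mathbf Z^n$, and $f$ is a relaxation of $g$.*
(ii) *Each $f$ is $C^\infty$ on $H$, its Hessian on $H$ has all eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and its minimizer is $x_*$.*
(iii) *Let $0\le d<\min(k,n-k)$. For error-free algorithms on $\mathcal C$ that know $x_*$, exactly $(k-d)(n-k-d)+1$ calls to the local oracle are necessary and sufficient to find a point of $H\cap\mathbf Z^n$ within $L_1$ distance $2d$ of a minimizer of $g$.*

In $\mathcal C$, rounding $x_*$ gives $D=O(n)$. Hence, for $k=\lfloor n/2\rfloor$, the greedy step of [11] is optimal on $\mathcal C$ up to a constant factor. Moreover, $o(n^2)$ calls leave the distance of order $n$.

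**Corollary 1.5.** *Let $n=2k$ and $1\le q\le k^2$. Consider the smallest $L_1$ distance to a minimizer of $g$ that an algorithm with $q$ calls can guarantee on every run for all inputs in $\mathcal C$. It equals $n+2-2\lceil\sqrt q\,\rceil$ if the output must lie in $H\cap\mathbf Z^n$. It is at least $n/2-2\sqrt q$ if the output may be any real vector.*

For comparison, the vector $(1/2,\dots,1/2)$ achieves distance $n/2$ with no calls.

So far the relaxation was supplied. Suppose instead that it must be computed from $\omega$. The *convex closure* of $\omega$ is
$$\bar\omega(x)=\min\Big\{\sum_B\alpha_B\,\omega(B)\ \Big|\ \alpha\ge0,\ \sum_B\alpha_B=1,\ \sum_B\alpha_B\chi_B=x\Big\}.\tag{1.1}$$
Every convex extension $f$ of $\omega$, M-convex or not, satisfies $f\le\bar\omega$.

**Theorem 1.6** (Cost of evaluating a relaxation)**.** *Let $x\in H\cap(0,1)^n$. An error-free algorithm that outputs a real number at most $\bar\omega(x)$ for every $\omega\in\mathcal V$ makes at least $(k-1)(n-k-1)+1$ evaluations on every realizable input.*

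This is only $n-1$ less than the cost $k(n-k)+1$ of minimizing $\omega$ outright. So one interior value of any relaxation is nearly as expensive as the whole discrete problem. In contrast, the Lovász extension of a submodular set function takes $n+1$ evaluations.

Our last result concerns M$^\natural$-convex functions on $\{0,1\}^n$. Minimizing them amounts to computing a demanded set of a gross substitutes valuation [4], which the greedy method does with $O(n^2)$ value queries (see [16]).

**Theorem 1.7.** *Every error-free algorithm that minimizes all M$^\natural$-convex functions $\{0,1\}^n\to\mathbf R$ makes at least $\lfloor n^2/4\rfloor+1$ evaluations on some input.*

**Remark 1.8.** The proofs do not cover algorithms that may err with constant probability, and we leave that case open. Theorems 1.2, 1.4 and 1.7 concern the location of a minimizer, not approximation of the minimum value. We do not claim that the general $O(n^3)$ bound for the greedy step in [11, Theorem 1.7] is tight.

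**Organization** Section 2 collects the tools and reviews earlier work. Section 3 gives the algorithm for Theorem 1.2 (i). Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 M-convex functions

We write $x(S)=\sum_{i\in S}x(i)$ and $\mathbf 1=\chi_N$. A *valuation* on a field is a map $\nu$ from its nonzero elements to a totally ordered abelian group such that $\nu(rs)=\nu(r)+\nu(s)$, and $\nu(r+s)\ge\min(\nu(r),\nu(s))$ when $r+s\neq0$. A real-valued valuation extends to a real-valued valuation on the algebraic closure. We therefore take $K$ in Example 1.1 to be algebraically closed.

**Lemma 2.1** ([1, 2])**.** *If all maximal minors $p_B$ of a $k\times n$ matrix over a valued field are nonzero, then $B\mapsto\nu(p_B)$ satisfies* (EXC) *in the value group.*

*Proof.* Apply $\nu$ to the Grassmann–Plücker identity $p_Ap_B=\sum_{j\in B\setminus A}\pm\,p_{A-i+j}\,p_{B+i-j}$. □

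A function on $\mathbf Z^n$ is *M$^\natural$-convex* if it is the projection, along one coordinate, of an M-convex function in $n+1$ variables.

**Theorem 2.2** (see [13, Chapter 6])**.** *M-convex functions and separable convex functions are M$^\natural$-convex. The following operations preserve M$^\natural$-convexity, provided the result is nowhere $-\infty$ and somewhere finite: multiplication by a positive number, addition of a separable convex function, restriction to an integer box, and infimal convolution of two M$^\natural$-convex functions. The restriction of a finite-valued M$^\natural$-convex function to $H\cap\mathbf Z^n$ is M-convex.*

For real variables we need only the conjugacy theorem of Murota and Shioura [14], in the following form. If $h:\mathbf R^n\to\mathbf R$ is convex and submodular, and $h(p+\lambda\mathbf 1)=h(p)+k\lambda$ for all $p,\lambda$, then the conjugate of $h$ is closed proper M-convex.

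**Lemma 2.3.** *Let $f$ be $C^2$ on $H$ and $+\infty$ elsewhere. If all eigenvalues of its Hessian on $H$ lie within $1/(2n)$ of $1$, then $f$ is closed proper M-convex.*

*Proof.* By strong convexity, the conjugate $h(p)=\max_{x\in H}\{\langle p,x\rangle-f(x)\}$ is finite and $C^2$. It satisfies $h(p+\lambda\mathbf 1)=h(p)+k\lambda$. Its Hessian $W$ annihilates $\mathbf 1$, and on $\mathbf 1^\perp$ it is the inverse of a Hessian of $f$. So $W$ is within $1/(2n-1)$ of $I-\mathbf 1\mathbf 1^\top/n$ in operator norm, and its off-diagonal entries are negative. Thus $h$ is submodular, and $f$ is its conjugate. □

### 2.2 Grassmannians and curves

Let $K$ be algebraically closed of characteristic zero. The Grassmannian $\mathrm{Gr}$ of $k$-dimensional subspaces of $K^n$ is a smooth irreducible projective variety of dimension $k(n-k)$. The homogeneous Plücker coordinates $p_B(V)$ of a subspace $V$ are the maximal minors of a $k\times n$ matrix with row space $V$.

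Given a complete flag $F_1\subset\dots\subset F_n$ and integers $n-k\ge\lambda_1\ge\dots\ge\lambda_k\ge0$, the Schubert variety
$$\Omega_\lambda=\{V\mid\dim(V\cap F_{n-k+i-\lambda_i})\ge i\ \ (1\le i\le k)\}$$
has codimension $|\lambda|=\sum_i\lambda_i$. The classes $\sigma_\lambda$ of these varieties form a basis of the Chow ring.

**Theorem 2.4** (see [3, Chapter 4], [5, Sections 12.2 and 14.7])**.**
(i) *The class of an irreducible closed subvariety of codimension $c$ is a nonzero, nonnegative combination of the $\sigma_\lambda$ with $|\lambda|=c$.*
(ii) *The product $\sigma_\lambda\sigma_\mu$ is a nonnegative combination of Schubert classes. It is nonzero if $\lambda_i+\mu_{k+1-i}\le n-k$ for all $i$.*
(iii) *Two closed subvarieties intersect if the product of their classes is nonzero.*

We also use three standard facts.

- Every irreducible component of the intersection of $\mathrm{Gr}$ with $c$ hyperplanes has codimension at most $c$ in $\mathrm{Gr}$ [6, Section I.7].
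- Any two distinct points of an irreducible variety lie on an irreducible curve in it [12, Section 6].
- The orders of a nonzero rational function at the points of a smooth projective curve sum to zero [6, Corollary II.6.10].

### 2.3 Review of upper and lower bounds

**Upper bounds** The greedy algorithm of Dress and Wenzel [1] minimizes $\omega\in\mathcal V$ with $k(n-k)+1$ evaluations. Section 3 applies it to a minor. For an M-convex function whose domain has $L_\infty$ diameter $L$, scaling algorithms use $O(n^3\log(L/n))$ evaluations [17, 19].

Oki and Sakaue [15] analyze warm starts from predictions. They observe, from an example in [11], that a real minimizer may be a poor warm start because of its $L_1$ distance from the integer minimizers. Theorem 1.4 gives a lower bound of this kind for every error-free algorithm.

The choice of relaxation in Theorem 1.4 matters. With subgradients of the convex closure, $O(n\log n)$ calls suffice by a theorem of Jiang [8]. Theorem 1.6 shows that the convex closure is costly to evaluate.

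**Lower bounds** Hochbaum [7] proved lower bounds for separable resource allocation in the comparison and algebraic tree models. If the value $+\infty$ is allowed, a quadratic lower bound for exact minimization is immediate: hide one better feasible point among the neighbors of the initial point. That argument does not apply to finite-valued functions, where (EXC) ties each value to many others. We know of no published superlinear bound for them on $\{0,1\}^n$.

Kerger [9] recently proved a near-quadratic bound for deterministic minimization of general convex functions from exact values. His adversary, like ours, gives up one dimension per query, but his functions and his method differ from ours.

The link between valuated matroids and the Grassmannian goes back to [1, 2] and was developed by Speyer and Sturmfels [18]. Lemma 4.1 (i) below is the balancing condition for tropical curves (see [10]).

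## 3 Algorithm

The algorithm forces some elements in and others out, and optimizes over the rest. Its output then reverses the forced decisions.

**Algorithm** PartialGreedy

**Step 0:** Partition $N$ into sets $I,J,R$ with $|I|=k-a$, $|J|=n-k-b$ and $|R|=a+b$. Choose an $a$-set $Y=\{e_1,\dots,e_a\}\subseteq R$ and evaluate $\omega(I\cup Y)$.

**Step 1:** For $t=1,\dots,a$, choose $j_t\in(R\setminus Y)+e_t$ minimizing $\omega(I\cup(Y-e_t+j_t))$, and set $Y:=Y-e_t+j_t$.

**Step 2:** Output $Z=Y\cup J$.

Each iteration needs $b$ new values, so the total is $ab+1$. The output has the required size.

**Lemma 3.1** (cf. [1])**.** *The final set $I\cup Y$ minimizes $\omega$ over $\mathcal F=\{B\in\binom Nk\mid I\subseteq B\subseteq I\cup R\}$.*

*Proof.* We show by induction on $t$ that some minimizer over $\mathcal F$ contains $j_1,\dots,j_t$. Let $W$ be one containing $j_1,\dots,j_{t-1}$, and let $A=I\cup Y$ after iteration $t$. If $j_t\notin W$, then (EXC) gives $j\in W\setminus A$ with
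$$\omega(A)+\omega(W)\ge\omega(A-j_t+j)+\omega(W+j_t-j).$$
The choice of $j_t$ gives $\omega(A-j_t+j)\ge\omega(A)$. Hence $W+j_t-j$ is a minimizer over $\mathcal F$ containing $j_1,\dots,j_t$. At the end, $Y=\{j_1,\dots,j_a\}$. □

*Proof of Theorem 1.2 (i).* Let $A=I\cup Y$ be the final set. For the analysis, add to $\omega$ the linear function $\eta|B\setminus A|+\eta^2\sum_{i\in B}2^i$ with a sufficiently small $\eta>0$. The new function lies in $\mathcal V$ and has distinct values. It is minimized over $\mathcal F$ by $A$, and its global minimizer also minimizes the old function. So we may assume that $\omega$ has distinct values.

Let $B_*$ be the global minimizer, and let $B'$ be the minimizer among $k$-sets disjoint from $J$.

We claim that $B_*\setminus J\subseteq B'$. Otherwise apply (EXC) to $B_*,B'$ and some $i\in B_*\setminus(J\cup B')$. The set $B'+i-j$ avoids $J$. So both new sets are strictly worse than the sets they replace, contradicting (EXC).

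Similarly $Y\subseteq B'$. Otherwise apply (EXC) to $A,B'$ and some $i\in Y\setminus B'$. Then $A-i+j\in\mathcal F$ and $B'+i-j$ avoids $J$, which gives the same contradiction.

Therefore $|B_*\setminus Z|\le|B'\setminus Y|=k-a$, that is, $|B_*\cap Z|\ge a$. □

## 4 Proofs

### 4.1 Proof of Theorem 1.2 (ii)

#### 4.1.1 A key lemma

Let $\omega_0$ be realized over $(K,\nu)$ by a matrix with row space $V_0$. We move $V_0$ along a curve on which the queried Plücker coordinates keep their ratios. Points of the curve then yield inputs consistent with the answers.

**Lemma 4.1.** *Let $\mathcal Q\subseteq\binom Nk$ be nonempty. There is an irreducible closed subvariety $X\subseteq\mathrm{Gr}$ containing $V_0$, of codimension at most $|\mathcal Q|-1$, with the following property. For each $V_1\in X\setminus\{V_0\}$ there are functions $\delta_1,\dots,\delta_m:\binom Nk\to\mathbf Z$, all vanishing on $\mathcal Q$, such that:*
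(i) *$\delta_1+\dots+\delta_m=0$, and some $\delta_s$ is nonzero;*
(ii) *the minimizers of $\delta_1$ are the sets $B$ with $p_B(V_1)\ne0$;*
(iii) *for each $s$ there is a real function $\rho_s$, equal to $\omega_0$ on $\mathcal Q$, with $\rho_s+T\delta_s\in\mathcal V$ for all sufficiently large $T$.*

*Proof.* Fix $B_1\in\mathcal Q$. Let $X$ be an irreducible component, containing $V_0$, of the subset of $\mathrm{Gr}$ defined by
$$p_B(V)\,p_{B_1}(V_0)=p_{B_1}(V)\,p_B(V_0)\qquad(B\in\mathcal Q\setminus\{B_1\}).$$
These are $|\mathcal Q|-1$ hyperplanes, which gives the bound on the codimension.

Take an irreducible closed curve in $X$ through $V_0$ and $V_1$. Let $\Gamma$ be its normalization, a smooth projective curve. No Plücker coordinate vanishes at $V_0$, so each $r_B=p_B/p_{B_1}$ is a nonzero rational function on $\Gamma$. The $r_B$ are the maximal minors of a matrix over the function field of $\Gamma$, namely the matrix of the moving subspace with the identity in the columns $B_1$. For $B\in\mathcal Q$, the function $r_B$ is the constant $p_B(V_0)/p_{B_1}(V_0)$.

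Choose distinct points $P_1,\dots,P_m\in\Gamma$ such that $P_1$ lies over $V_1$ and the list contains all zeros and poles of all $r_B$. Put
$$\delta_s(B)=\operatorname{ord}_{P_s}r_B .$$
These functions vanish on $\mathcal Q$.

(i) The orders of each $r_B$ sum to zero. Since $V_1\ne V_0$, some $r_B$ is nonconstant and so has a pole.

(ii) Let $t$ be a local parameter at $P_1$, and let $\ell=\min\delta_1$. The functions $t^{-\ell}r_B$ are regular at $P_1$ and do not all vanish there. Their values at $P_1$ are therefore Plücker coordinates of $V_1$. Such a value is nonzero exactly when $\delta_1(B)=\ell$.

(iii) Fix a local parameter at $P_s$, and let $\operatorname{lc}(r)\in K$ be the leading coefficient of the Laurent expansion of $r$. The map
$$r\longmapsto\big(\operatorname{ord}_{P_s}r,\ \nu(\operatorname{lc}(r))\big)$$
is a valuation with values in $\mathbf Z\times\mathbf R$, ordered lexicographically. Put $\rho_s(B)=\nu(\operatorname{lc}(r_B))+\omega_0(B_1)$, which equals $\omega_0(B)$ for $B\in\mathcal Q$. By Lemma 2.1, the pair $(\delta_s,\rho_s)$ satisfies (EXC) lexicographically. Only finitely many inequalities are involved, so $\rho_s+T\delta_s$ satisfies them for large $T$. □

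#### 4.1.2 Moving the minimizers

The next lemma finds a point of $X$ whose nonzero Plücker coordinates all conflict with a proposed output.

**Lemma 4.2.** *Let $X\subseteq\mathrm{Gr}$ be irreducible and closed, of codimension less than $ab$, and let $|Z|=n-k+a-b$. There is $V_1\in X$ such that $p_B(V_1)\ne0$ implies $|B\cap Z|<a$.*

*Proof.* The space $E$ of vectors vanishing on $Z$ has dimension $k-a+b$. Choose a flag with $F_{k-a+b}=E$, and put
$$\mu_i=\begin{cases}n-k-b+1&(i\le k-a+1),\\0&(\text{otherwise}).\end{cases}$$

Let $|\lambda|<ab$. Then $\lambda_a\le b-1$. For $i\ge a$ we obtain
$$\lambda_i+\mu_{k+1-i}\le(b-1)+(n-k-b+1)=n-k.$$
For $i<a$ the same bound holds because $\mu_{k+1-i}=0$. By Theorem 2.4 (i) and (ii), the product of the class of $X$ with $\sigma_\mu$ is nonzero. Hence there is $V_1\in X\cap\Omega_\mu$.

The defining condition of $\Omega_\mu$ with $i=k-a+1$ reads $\dim(V_1\cap E)\ge k-a+1$. So the projection of $V_1$ to the coordinates in $Z$ has dimension at most $a-1$. In a matrix with row space $V_1$, any $a$ columns indexed by $Z$ are therefore dependent. □

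**Proposition 4.3.** *Let $\omega_0$ be realizable, $|\mathcal Q|\le ab$, and $|Z|=n-k+a-b$. There is $\omega\in\mathcal V$, equal to $\omega_0$ on $\mathcal Q$, all of whose minimizers $B$ satisfy $|B\cap Z|<a$.*

*Proof.* We may assume $\mathcal Q\neq\emptyset$. Take $X$ from Lemma 4.1 and $V_1$ from Lemma 4.2. Some $k$-set meets $Z$ in at least $a$ elements, and its coordinate vanishes at $V_1$ but not at $V_0$. Thus $V_1\ne V_0$.

Put $\omega=\rho_1+T\delta_1$ with $T$ large. Then $\omega\in\mathcal V$ agrees with $\omega_0$ on $\mathcal Q$. Each minimizer $B$ of $\omega$ minimizes $\delta_1$, so $p_B(V_1)\ne0$ and $|B\cap Z|<a$. □

Now suppose that a run on $\omega_0$ evaluates the sets in $\mathcal Q$, with $|\mathcal Q|\le ab$, and outputs $Z$. With the same random choices, the algorithm performs the same run on the function of Proposition 4.3, where $Z$ is wrong. This proves Theorem 1.2 (ii).

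### 4.2 Proofs of Theorem 1.4 and Corollary 1.5

#### 4.2.1 Extension to the lattice

We extend $\omega$ so that each value of the extension depends on only one value of $\omega$. Let $\mathcal V'$ consist of the $\omega\in\mathcal V$ with $\max_B|\omega(B)|<1/(8n)$. Put $c(i)=i/(4n)$. For $\omega\in\mathcal V'$ and $y\in\mathbf Z^n$ define
$$\gamma_\omega(y)=\min_{B\in\binom Nk}\Big\{\omega(B)+\tfrac12\|y-\chi_B\|_2^2+\langle c,y-\chi_B\rangle\Big\}.$$
The entries of $y+c$ are distinct multiples of $1/(4n)$. Let $\pi(y)$ be the set of indices of the $k$ largest.

**Lemma 4.4.**
(i) *$\gamma_\omega$ is M$^\natural$-convex.*
(ii) *Its minimizers are the vectors $\chi_B$ with $B$ minimizing $\omega$.*
(iii) *$\gamma_\omega(y)=\gamma_0(y)+\omega(\pi(y))$, and $\gamma_\omega(\chi_B)=\omega(B)$.*

*Proof.* (i) It is the infimal convolution of $\omega$ with a separable convex function.

(ii) For a nonzero integer $z$ we have $z^2/2+c(i)z>0$. Hence $\gamma_\omega(y)\ge\min\omega$, with equality exactly at the stated vectors.

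(iii) The expression in braces equals
$$\tfrac12\|y\|_2^2+\langle c,y\rangle+\tfrac k2+\omega(B)-(y+c)(B).\tag{4.1}$$
The set $\pi(y)$ maximizes $(y+c)(B)$ with a margin of at least $1/(4n)$. This exceeds the difference of any two values of $\omega$, so the minimum is attained at $B=\pi(y)$. Finally, $\pi(\chi_B)=B$. □

#### 4.2.2 Construction of the relaxation

We may assume $\varepsilon\le1/(2n)$. Fix a $C^\infty$ function $\beta$ on $\mathbf R^n$ with $\beta(0)=1$, supported in the open ball of radius $1/4$ about $0$. Put
$$\phi(x)=\langle c,x\rangle+\tfrac k2-\log\sum_B\exp\big((x+c)(B)\big),\qquad e_\omega(y)=\gamma_\omega(y)-\tfrac12\|y\|_2^2-\phi(y).$$
By (4.1), $|e_\omega(y)|\le n+1$. For $0<\theta<1$ define
$$g_\omega(y)=\tfrac{1-\theta}2\|y\|_2^2+\theta\gamma_\omega(y)\qquad(y\in H\cap\mathbf Z^n),$$
$$f_\omega(x)=\tfrac12\|x\|_2^2+\theta\Big[\phi(x)+\sum_{y\in H\cap\mathbf Z^n}e_\omega(y)\,\beta(x-y)\Big]\qquad(x\in H),$$
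with value $+\infty$ off $H$.

The terms of the sum have disjoint supports, and the first two derivatives of $\phi$ are bounded. Hence the gradient and Hessian of the bracket are bounded uniformly in $x$ and $\omega$. Choose $\theta$ so that, after multiplication by $\theta$, their norms are at most $1/4$ and $\varepsilon$, respectively. Let
$$\mathcal C=\{(g_\omega,f_\omega)\mid\omega\in\mathcal V'\}.$$

*Proof of Theorem 1.4 (i) and (ii).* The function $g_\omega$ is M-convex by Theorem 2.2, and $f_\omega$ is M-convex by Lemma 2.3. They agree on the lattice by the definition of $e_\omega$. The Hessian bound holds by the choice of $\theta$.

Let $x_*$ minimize $f_0$. The optimality condition on $H$ and the gradient bound give $\|x_*-(k/n)\mathbf 1\|_2\le1/4$. Every $y\in H\cap\mathbf Z^n$ satisfies
$$\|y\|_2^2\ge k,\quad\text{with equality exactly when }y\in\{0,1\}^n.\tag{4.2}$$
Its distance from $(k/n)\mathbf 1$ is therefore at least $\sqrt{k-k^2/n}\ge1/\sqrt2$. So all terms $\beta(x-y)$ vanish near $x_*$, and $f_\omega=f_0$ there. By convexity, $x_*$ minimizes every $f_\omega$. □

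#### 4.2.3 Counting the calls

*Proof of Theorem 1.4 (iii).* By (4.2) and Lemma 4.4, the minimizers of $g_\omega$ are the vectors $\chi_B$ with $B$ minimizing $\omega$, and $g_\omega(\chi_B)=(1-\theta)k/2+\theta\omega(B)$. So PartialGreedy gives the upper bound.

For the lower bound, note that the answer to a call at $x$ depends on $\omega$ only through $e_\omega(y)$ for lattice points $y\in H$ within distance $1/2$ of $x$. There is at most one such point, since distinct lattice points of $H$ are at distance at least $\sqrt2$. Lemma 4.4 (iii) thus gives the following.

($*$) For every run on $f_0$ with $q$ calls there is $\mathcal Q$ with $|\mathcal Q|\le q$ such that the same run occurs on $f_\omega$ whenever $\omega\in\mathcal V'$ vanishes on $\mathcal Q$.

Suppose that $q\le(k-d)(n-k-d)$ and that the run outputs $y\in H\cap\mathbf Z^n$. Let $\bar y$ be $y$ with its entries truncated to $[0,1]$. There is a $k$-set $Z$ with $\|\chi_Z-\bar y\|_1=|\bar y(N)-k|\le\|y-\bar y\|_1$. For every $k$-set $B$,
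$$\|y-\chi_B\|_1=\|y-\bar y\|_1+\|\bar y-\chi_B\|_1\ge\|\chi_Z-\chi_B\|_1=2(k-|B\cap Z|).$$
Apply Proposition 4.3 with $\omega_0=0$, $a=k-d$ and $b=n-k-d$. Multiply the resulting $\omega$ by a small positive number so that it lies in $\mathcal V'$. By ($*$), the algorithm can output $y$ on $f_\omega$, although every minimizer of $g_\omega$ is at distance more than $2d$ from $y$. □

*Proof of Corollary 1.5.* The $L_1$ distance between lattice points of $H$ is even, and any $k$-set achieves distance at most $2k$. For $d<k$, Theorem 1.4 (iii) says that distance $2d$ can be guaranteed exactly when $(k-d)^2<q$. This gives the first claim.

For the second, let a run on $f_0$ output $x\in\mathbf R^n$. We may assume $x\in[0,1]^n$, since truncation does not increase the distance to any $\chi_B$. Let $Z$ index the $k$ largest entries of $x$, so that $x(N\setminus Z)\le x(N)/2$.

Apply ($*$) and Proposition 4.3 with $a=b=\lceil\sqrt q\,\rceil$, and scale as before. We obtain an input with the same run whose minimizers $\chi_B$ all satisfy $|B\cap Z|<\sqrt q$. Then $x(B)\le x(N)/2+\sqrt q$, and
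$$\|x-\chi_B\|_1=k+x(N)-2x(B)\ge k-2\sqrt q.\qquad\square$$

### 4.3 Proof of Theorem 1.6

Suppose that a run on a realizable $\omega_0$ evaluates at most $(k-1)(n-k-1)$ sets and outputs $z$. It evaluates at least one set $B_1$, since otherwise it would fail on $\omega_0$ minus a large constant.

Choose $i_0\in B_1$ and $j_0\notin B_1$. Let $\mathcal Q$ consist of the evaluated sets together with the $n-1$ distinct sets
$$B_1-i_0+j\quad(j\notin B_1),\qquad B_1-i+j_0\quad(i\in B_1).$$
Then $|\mathcal Q|\le k(n-k)$. Also, an affine function $B\mapsto w_0+\sum_{i\in B}w_i$ that vanishes on $\mathcal Q$ has $w_1=\dots=w_n$, and so is zero.

The variety $X$ of Lemma 4.1 has dimension at least one, so it contains some $V_1\ne V_0$. Let $\delta_1,\dots,\delta_m$ be the resulting functions. One of them is nonzero, and hence not affine.

The point $x$ lies in the relative interior of the convex hull of the $\chi_B$. So $x=\sum_B\alpha_B\chi_B$ with $\sum_B\alpha_B=1$ and all $\alpha_B>0$. By (1.1),
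$$\bar\delta_s(x)\le\sum_B\alpha_B\,\delta_s(B)\qquad(1\le s\le m).$$
If equality holds, then $\alpha$ is optimal in (1.1), and complementary slackness makes $\delta_s$ affine. So at least one of these inequalities is strict. Summing them and using Lemma 4.1 (i) gives $\sum_s\bar\delta_s(x)<0$.

Fix $s$ with $\bar\delta_s(x)<0$. For large $T$, the function $\omega=\rho_s+T\delta_s$ lies in $\mathcal V$, agrees with $\omega_0$ on $\mathcal Q$, and satisfies
$$\bar\omega(x)\le\max\rho_s+T\,\bar\delta_s(x)<z.$$
The same run occurs on $\omega$, where its output is wrong. □

### 4.4 Proof of Theorem 1.7

Take $k=\lfloor n/2\rfloor$, so that $k(n-k)=\lfloor n^2/4\rfloor$. For $\omega\in\mathcal V'$, the restriction $u_\omega$ of $\gamma_\omega$ to $\{0,1\}^n$ is finite and M$^\natural$-convex.

Suppose that a run on $u_0$ makes at most $k(n-k)$ evaluations. By Lemma 4.4 (ii), its output is $\chi_Z$ for a $k$-set $Z$. Let $\mathcal Q$ be the image of the evaluated points under $\pi$. Proposition 4.3, with $\omega_0=0$, $a=k$ and $b=n-k$, gives after scaling a function $\omega\in\mathcal V'$ that vanishes on $\mathcal Q$ and is not minimized by $Z$. By Lemma 4.4, the same run occurs on $u_\omega$, where its output is wrong. □
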